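# Achievable SINRs in Large Multi-hop CDMA Networks: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

*An elementary proof is given of the theorem of Betz and Poor that determines the achievable signal-to-interference-plus-noise ratios (SINRs), and the minimum transmit powers, in asymptotically large multi-hop CDMA networks with linear minimum mean-square error (MMSE) receivers. The setting is theirs: random binary spreading, fixed load, independent channel gains, powers that depend on the channel only through the primary gain, and a prescribed limiting distribution of the powers seen at a receiver. The proof starts from the finite network and quotes no result of random matrix theory. A trace identity, a variance calculation and one subtraction give the limiting SINR, and a single inequality then gives both necessity and minimality.*

## 1 Introduction

In a multi-hop network, a receiver hears both the nodes that transmit to it and the nodes that transmit elsewhere. Power control can equalize the received powers of the first group, but not those of the second. Betz and Poor [1, Theorem 4.1] determined which common SINR such a network can support with MMSE receivers in the large-system limit, and at what power. Their analysis of socially optimal energy efficiency for these receivers rests on that theorem.

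The proof in [1] has two layers. The first is the SINR limit theorem of Tse and Hanly [2], which relies on the limiting eigenvalue distribution of a random matrix, described through its Stieltjes transform [3]. The second examines the resulting fixed-point equation at the infimum of the received powers. Shorter routes to the eigenvalue distribution are known, notably Yaskov's for equal weights [4]; see Pajor and Pastur [5] for general weights. In this work, we prove the theorem without the eigenvalue distribution and without the infimum argument.

Our tools are familiar. The trace identity (8) is the conservation law for MMSE receivers found in [2, 6], and Tse and Hanly use it for a heuristic derivation of their equation. The two estimates behind (9) are standard in resolvent arguments such as [3, 4]. The form (7) of the Tse–Hanly equation, and its monotonicity, are used for power control by Meshkati et al. [7]. Subtracting two fixed-point equations is the usual way to prove uniqueness. The contribution here is the way these are combined. We subtract the limiting equation directly from the exact finite identity, where a sign condition makes the heuristic rigorous at once. We then express that equation through the SINRs, where the theorem can be read off.

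After setting out the model in Section 2, we state and prove the theorem in Section 3. We compare the argument with the earlier ones in Section 4 and conclude in Section 5.

## 2 System Model

The network has $K$ nodes, processing gain $N$ and noise power $\sigma^2>0$. Node $j$ transmits to node $m(j)$ with power $p_j$, and $h_j^{(m)}$ is the channel gain from $j$ to $m$. The spreading sequences $\mathbf s_j\in\mathbb R^N$ have independent, equiprobable entries $\pm1/\sqrt N$. They are independent of one another and of the routes, gains and powers.

Fix a node $k$, and let $x_j=p_j\big(h_j^{(m(k))}\big)^2$ be the power of node $j$ as received at $m(k)$, with $x_{m(k)}=0$. Define

$$
\mathbf C=\sigma^2\mathbf I+\sum_{j=1}^K x_j\mathbf s_j\mathbf s_j^T,\qquad
\mathbf A_j=\mathbf C-x_j\mathbf s_j\mathbf s_j^T,\qquad
z_j=\mathbf s_j^T\mathbf A_j^{-1}\mathbf s_j. \tag{1}
$$

All of these quantities refer to the one receiver $m(k)$. The MMSE receiver maximizes $x_k(\mathbf c^T\mathbf s_k)^2/\mathbf c^T\mathbf A_k\mathbf c$ over filters $\mathbf c$, so by the Cauchy–Schwarz inequality the SINR of node $k$ is

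$$
\gamma_k=x_kz_k. \tag{2}
$$

As in [1], let $N,K\to\infty$ with $K/N=\beta$. The squared gains are independent. The primary ones, $H_j=\big(h_j^{(m(j))}\big)^2$, are copies of a random variable $\mathsf H>0$, and the others are copies of $\mathsf G\ge0$. A *power allocation* is a joint distribution of $(p,\mathsf H)$ with $p\ge 0$ and the given marginal for $\mathsf H$. The pairs $(p_j,H_j)$ are independent copies of $(p,\mathsf H)$, independent of the other gains. No densities or moments are required.

Let $q$ be the probability that an interferer shares the receiver $m(k)$. Taking $(p,\mathsf H)$, $\mathsf G$ and the choice below to be independent, put

$$
\mathsf Y=p\mathsf H,\qquad
\mathsf R=\begin{cases}1&\text{with probability }q,\\ \mathsf G/\mathsf H&\text{with probability }1-q,\end{cases}
\qquad \mathsf X=\mathsf R\mathsf Y. \tag{3}
$$

Thus $\mathsf Y$ is the power of a node at its own receiver, and $\mathsf X$ is its power at $m(k)$, distributed as in [1, eq. (24)]. The distribution of $\mathsf R$ does not depend on the allocation.

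The large-system hypothesis is that the empirical distribution of the $x_j$ converges to that of $\mathsf X$. That is, for every bounded continuous $\psi$,

$$
\frac1K\sum_{j=1}^K\psi(x_j)\to\mathbb E[\psi(\mathsf X)]\quad\text{in probability}. \tag{4}
$$

This is the hypothesis of the Tse–Hanly theorem, and [1] assumes it implicitly in applying that theorem. It follows from the law of large numbers when the routes are independent of the gains and powers and the fraction of nodes transmitting to $m(k)$ tends to $q$.

The *limiting SINR* of node $k$ is the limit in probability of $\gamma_k$, the pair $(p_k,H_k)$ being kept as the network grows. Its existence is proved below. An allocation *achieves* $\gamma$ if each node's limiting SINR is at least $\gamma$ with probability one, and $\gamma$ is *achievable* if some allocation achieves it.

## 3 Asymptotically Large Systems: Achievable SINRs and Minimum Powers

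Write $\varphi(x)=x/(1+x)$, which is increasing and bounded on $[0,\infty)$, and let

$$
L(\gamma)=\beta\,\mathbb E[\varphi(\gamma\mathsf R)]
=\beta\gamma q\frac1{1+\gamma}+\beta\gamma(1-q)\,\mathbb E\left[\frac{\mathsf G}{\mathsf H+\gamma\mathsf G}\right]. \tag{5}
$$

**Theorem 3.1** (Betz and Poor [1])**.** *Under the assumptions of Section 2, an SINR $\gamma>0$ is achievable if and only if $L(\gamma)<1$. In that case the powers*

$$
p_k=\frac1{H_k}\cdot\frac{\gamma\sigma^2}{1-L(\gamma)} \tag{6}
$$

*give every node limiting SINR exactly $\gamma$. They are minimal: under any allocation that achieves $\gamma$, each node's power is at least (6) with probability one.*

### 3.1 Proof of Theorem 3.1

We first identify the limiting SINR. The following lemma is the Tse–Hanly limit, which we prove directly.

**Lemma 3.2.** *For any power allocation, the equation*

$$
\sigma^2\eta+\beta\,\mathbb E[\varphi(\eta\mathsf X)]=1 \tag{7}
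$$

*has exactly one solution $\eta>0$, and $z_k\to\eta$ in probability.*

*Proof.* The left side of (7) is continuous in $\eta$ and increases strictly from $0$ to $\infty$, which gives the first claim. Let $t=\frac1N\operatorname{tr}\mathbf C^{-1}$.

*The trace identity.* From $\mathbf C\mathbf A_j^{-1}\mathbf s_j=(1+x_jz_j)\mathbf s_j$ we get $x_j\mathbf s_j^T\mathbf C^{-1}\mathbf s_j=\varphi(x_jz_j)$. Taking the trace of $\mathbf C^{-1}\mathbf C=\mathbf I$ therefore gives

$$
\sigma^2t+\frac1N\sum_{j}\varphi(x_jz_j)=1. \tag{8}
$$

*Each $z_j$ is close to $t$.* The matrix $\mathbf B=\mathbf A_j^{-1}$ is independent of $\mathbf s_j=\mathbf v/\sqrt N$, and

$$
z_j-\frac1N\operatorname{tr}\mathbf B=\frac2N\sum_{a<b}B_{ab}v_av_b.
$$

The products $v_av_b$ are orthonormal, so given $\mathbf B$ this has second moment at most $2\operatorname{tr}(\mathbf B^2)/N^2\le2/(N\sigma^4)$. Also, $\mathbf B-\mathbf C^{-1}=x_j\mathbf B\mathbf s_j\mathbf s_j^T\mathbf C^{-1}$ has rank at most one, and it lies between $\mathbf 0$ and $\sigma^{-2}\mathbf I$ because $\sigma^2\mathbf I\preceq\mathbf A_j\preceq\mathbf C$. Its trace thus lies in $[0,\sigma^{-2}]$, and for every $j$,

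$$
\mathbb E|z_j-t|\le\frac{\sqrt2}{\sigma^2\sqrt N}+\frac1{\sigma^2N}\le\frac3{\sigma^2\sqrt N}. \tag{9}
$$

*The subtraction.* We have

$$
\varphi(x_jz_j)-\varphi(x_j\eta)=a_j(z_j-\eta),\qquad
a_j=\frac{x_j}{(1+x_jz_j)(1+x_j\eta)}\in\Big[0,\frac1\eta\Big].
$$

Subtract (7) from (8) and write $z_j-\eta=(t-\eta)-(t-z_j)$. The result is

$$
\Big(\sigma^2+\frac1N\sum_ja_j\Big)(t-\eta)
=\Big(\beta\,\mathbb E[\varphi(\eta\mathsf X)]-\frac1N\sum_j\varphi(\eta x_j)\Big)+\frac1N\sum_ja_j(t-z_j). \tag{10}
$$

The first term on the right tends to zero in probability by (4). The second has mean absolute value at most $3\beta/(\eta\sigma^2\sqrt N)$ by (9). The factor multiplying $t-\eta$ is at least $\sigma^2$. Hence $t\to\eta$ in probability, and by (9) so does $z_k$. □

The theorem now follows from (7).

*Proof of Theorem 3.1.* By (2) and the lemma, node $k$ has limiting SINR $\eta p_kH_k$, which is a copy of $\Gamma=\eta\mathsf Y$. Since $\eta\mathsf X=\Gamma\mathsf R$, equation (7) reads

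$$
\sigma^2\eta=1-\beta\,\mathbb E[\varphi(\Gamma\mathsf R)]. \tag{11}
$$

If the allocation achieves $\gamma$, then $\Gamma\ge\gamma$ with probability one, so

$$
0<\sigma^2\eta\le1-L(\gamma). \tag{12}
$$

Thus $L(\gamma)<1$, and $p\mathsf H=\Gamma/\eta\ge\gamma\sigma^2/(1-L(\gamma))$ with probability one. This proves necessity and minimality.

Conversely, let $L(\gamma)<1$ and use the powers (6), so that $\mathsf Y$ is the constant $Q=\gamma\sigma^2/(1-L(\gamma))$. At $\eta=\gamma/Q$ the two terms on the left of (7) are $1-L(\gamma)$ and $L(\gamma)$. This $\eta$ is therefore the solution, and every node has limiting SINR $\eta Q=\gamma$. □

## 4 Comparison with Earlier Proofs

In [1], the limiting SINR $c$ of a node received at power $y>0$ is described by the Tse–Hanly equation

$$
c=\frac{y}{\sigma^2+\beta\,\mathbb E[I(\mathsf X,y,c)]},\qquad I(a,b,c)=\frac{ab}{b+ac}. \tag{13}
$$

Here $\mathsf X$ has the mixture distribution (3), as in the calculation [1, eq. (31)]. Substituting $c=\eta y$ gives $I(\mathsf X,y,c)=\mathsf X/(1+\eta\mathsf X)$ and turns (13) into (7). Our notion of achievability thus agrees with that of [1], and Theorem 3.1 is their theorem in full. Each of the two layers of its proof has become simpler.

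**From the limit to the theorem.** Given (13), the argument of [1] passes to the infimum of the received powers and converts the SINR requirement into an inequality there. It then bounds a sum of multiple integrals using a monotonicity lemma for $I$, repeats the argument for minimality, and leaves the verification of sufficiency to the reader. Given the same starting point, we need only (11), (12) and one substitution. Inequality (12) holds for the whole allocation, so no weakest node has to be singled out.

**The limit itself.** The route through [2, 3] first establishes convergence of the entire spectrum, using Stieltjes transforms at complex arguments. The short proof in [4], which treats equal weights, also uses the trace identity and estimates like (9). It additionally needs a martingale argument to concentrate the trace about its mean, a passage to expectations, and a subsequence argument to identify the limit. Identity (10) replaces those three steps. It holds for each realization, and since $a_j\ge0$ it bounds $|t-\eta|$ directly. Since $a_j\le1/\eta$ however large $x_j$ may be, no truncation of the received powers is needed either. This matters in the multi-hop setting, where $\mathsf G/\mathsf H$ has infinite mean under Rayleigh fading.

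## 5 Conclusion

We have given a self-contained proof of the Betz–Poor characterization of achievable SINRs and minimum powers for MMSE receivers, under their large-system model. The only probabilistic inputs are the limiting distribution (4) of the received powers and the variance of a quadratic form in random signs. The rest is a conservation law, used first in the finite network to identify the limiting SINR, and then in the limit to show that the target $\gamma$ consumes a share $L(\gamma)$ of the available signal dimensions.
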